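# A Short Convergence Proof for the Interior Proximal Method in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Villacorta and Oliveira introduced exact and inexact interior proximal methods for minimizing a cone-convex, positively lower semicontinuous map on a closed convex set. Their main theorems give convergence to a weakly efficient point under a completeness assumption and a convergence sensing condition, together with summable errors and a growth condition in the inexact case. We prove both theorems from a single one-step inequality. For the exact method this inequality comes from comparing an iterate with nearby points of a segment, so no scalarization theorem or subdifferential calculus is needed. We take the sensing condition over the closed feasible set, as the original proof does. An example shows that the theorems fail if it is taken only over the interior, as printed in the original preprint.

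**Keywords:** *vector optimization, interior proximal method, proximal distance, weak efficiency, Fejér monotonicity.*

## 1 Introduction

Fix a closed, convex, pointed cone $C\subset\mathbb R^m$ with nonempty interior. Write $y\preceq y'$ when $y'-y\in C$, and $y\prec y'$ when $y'-y\in\operatorname{int}(C)$. We are concerned with weakly efficient solutions of

$$(VOP)\qquad C\text{-}\min\{F(x):x\in\Omega\},$$

where $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior $S$, and $F$ is finite, $C$-convex and positively lower semicontinuous on $\Omega$.

Bonnel et al. (2005) extended the proximal point method to vector problems. For scalar problems, Auslender and Teboulle (2006) replaced the quadratic term by a proximal distance $d$ that keeps the iterates in $S$, and analyzed the method through an induced distance $H$. Kaplan and Tichatschke (2007a, 2007b) weakened the convergence sensing condition for Bregman distances so as to admit nonpolyhedral sets.

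Villacorta and Oliveira (2009) combined these ideas. Their exact method takes as $x^{k+1}\in S$ any weakly efficient point of

$$F(x)+\beta_k d(x,x^k)e_k\quad\text{on}\quad\Omega_k=\{x\in\Omega:F(x)\preceq F(x^k)\},$$

where $\beta_k>0$ and $e_k\in\operatorname{int}(C)$ is a unit vector. Their Theorem 4.1 states that $\{x^k\}$ converges to a weakly efficient solution of VOP under the following assumptions:

(i) the pair $(d,H)$ has the properties listed in Section 2.1, including the sensing condition;

(ii) the set $(F(x^0)-C)\cap F(\Omega)$ is $C$-complete;

(iii) the sequence $\{\beta_k\}$ is bounded.

Their Theorem 5.1 is the inexact counterpart, which also requires summable errors and a growth condition on the induced distance.

The proofs known to us pass through multipliers. Following Bonnel et al., Villacorta and Oliveira use a scalarization theorem to turn $x^{k+1}$ into the minimizer of a scalar function. They then check a relative interior condition, write the optimality conditions with subgradients, and pass to the limit along a subsequence of the scalarizing vectors. Bento, Cruz Neto et al. (2018) use instead a necessary condition for weak Pareto points of locally Lipschitz maps. Bento, Ferreira and Pereira (2018) give a short proof for the squared distance, but they select one particular iterate by nonlinear scalarization, and they still use subgradients and normal cones.

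Our proof uses none of these tools for the exact method. The definition of weak efficiency, tested along a segment, shows that for $x\in\Omega$ and $s\ge0$,

$$F(x)+se_k\preceq F(x^{k+1})\quad\Longrightarrow\quad H(x,x^{k+1})+\frac{s}{\beta_k}\le H(x,x^k).$$

The case $s=0$ is Fejér monotonicity, which leads to convergence. The case $s>0$ shows that the limit is weakly efficient, since otherwise $H$ would become negative. The inexact method satisfies the same inequality up to a summable error. In place of (iii) we need only $\sum_k1/\beta_k=\infty$.

The ingredients have precedents. Testing along a segment is the usual way to derive a variational inequality. Summing such inequalities is the scalar argument of Güler (1991) and Chen and Teboulle (1993), and it has been applied to vector gradient methods by Tanabe et al. (2023) and Chen et al. (2022). The best value of $s$ is, up to sign, a value of the nonlinear scalarizing function used by Bento, Ferreira and Pereira. Our use of the sensing condition is essentially that of Villacorta and Oliveira, who credit the condition to Kaplan and Tichatschke. The contribution here is the direct derivation of the inequality for an arbitrary weakly efficient iterate, and the resulting shorter proof.

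Section 2 fixes the definitions, including our reading of the sensing condition (Remark 2.1). Section 3 describes the problem and shows that the iterates exist. Sections 4 and 5 treat the exact and inexact methods. The convergence proofs consist of Lemma 3.1, Propositions 4.1 and 5.1, and Theorems 4.1 and 5.1.

## 2 Preliminaries

The indicator function of a set $U$ is denoted by $I_U$. For a proper convex function $f$ and $\varepsilon\ge0$, we write $q\in\partial_\varepsilon f(y)$ when $f(x)+\varepsilon\ge f(y)+\langle q,x-y\rangle$ for all $x$, and we set $\partial f=\partial_0f$.

### 2.1 Proximal distances

Throughout, $S=\operatorname{int}(\Omega)$, so that $\overline S=\Omega$. The gradient in the first variable is denoted by $\nabla_1$.

**Definition 2.1** *A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a **proximal distance**, written $d\in\mathcal D(S)$, if for every $y\in S$:*

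$(P_1)$ *$d(\cdot,y)$ is proper, lower semicontinuous and convex, and is continuously differentiable on $S$;*

$(P_2)$ *$\operatorname{dom}d(\cdot,y)\subset\Omega$, and $d(\cdot,y)$ has subgradients only at points of $S$;*

$(P_3)$ *$d(x,y)\to+\infty$ as $\|x\|\to\infty$;*

$(P_4)$ *$d(y,y)=0$.*

Of these properties, the convergence proofs use only differentiability on $S$.

**Definition 2.2** *Let $d\in\mathcal D(S)$ and $H:\Omega\times S\to[0,+\infty)$. We write $(d,H)\in\mathcal F(\Omega)$ if $H(y,y)=0$ on $S$, if $H(x,\cdot)$ has bounded level sets for each $x\in\Omega$, and if*

$$\langle\nabla_1d(z,y),x-z\rangle\le H(x,y)-H(x,z)\qquad\forall\,x\in\Omega,\quad\forall\,y,z\in S.\tag{1}$$

**Definition 2.3** *We write $(d,H)\in\mathcal F^*(\Omega)$ if $(d,H)\in\mathcal F(\Omega)$ and the following hold:*

$(P_5)$ *if $\{y^k\}\subset S$ is bounded, $y\in\Omega$ and $H(y,y^k)\to0$, then $y^k\to y$;*

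$(P_6)$ *if $\{y^k\}\subset S$ converges to $y$, then*

$$\text{(a)}\ \ H(y,y^k)\to0\qquad\text{or}\qquad\text{(b)}\ \ H(x,y^k)\to+\infty\ \ \text{for all }x\in\Omega\setminus\{y\}.$$

**Remark 2.1** The preprint of Villacorta and Oliveira prints $S$ in place of $\Omega=\overline S$ in (b). Its proof of Theorem 4.1, however, applies (b) to a cluster point of the iterates, which may lie on the boundary. So $(P_6)$ above is the condition used there. Example 4.1 shows that the theorem is false with $S$ in place of $\Omega$.

### 2.2 Vector optimization

Let $C^*=\{z:\langle c,z\rangle\ge0\ \ \forall\,c\in C\}$. We use three elementary facts:

- $C+\operatorname{int}(C)\subset\operatorname{int}(C)$;
- $\langle c,z\rangle>0$ for $c\in\operatorname{int}(C)$ and $z\in C^*\setminus\{0\}$;
- $c\in C$ if and only if $\langle c,z\rangle\ge0$ for all $z\in C^*$.

A map $F$ is ***$C$-convex*** on $\Omega$ if $F((1-t)y+tx)\preceq(1-t)F(y)+tF(x)$ for all $x,y\in\Omega$ and $t\in[0,1]$. It is ***positively lower semicontinuous*** if $\langle F(\cdot),z\rangle$ is lower semicontinuous for each $z\in C^*$. A point $y\in U$ is ***weakly efficient*** for a map $G$ on $U$ if no $x\in U$ satisfies $G(x)\prec G(y)$.

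## 3 The problem

From now on $\Omega$ is closed and convex with $S\ne\emptyset$, and $F$ is $C$-convex and positively lower semicontinuous on $\Omega$.

**Assumption A**

A1. $F$ is finite on $\Omega$.

A2. For some $z\in C^*\setminus\{0\}$, the function $\langle F(\cdot),z\rangle$ is bounded below on $\Omega$.

Assumption A1 is always in force. Assumption A2 serves only to show that the iterates exist.

For $u\in\Omega$, consider the convex set $\Omega_u=\{x\in\Omega:F(x)\preceq F(u)\}$. Given a sequence $\{x^k\}\subset\Omega$, put

$$\Omega_k=\Omega_{x^k},\qquad E=\bigcap_{k\ge0}\Omega_k.$$

**Lemma 3.1** *Each $\Omega_u$ is closed. If $x^{k+1}\in\Omega_k$ for all $k$, then every cluster point of $\{x^k\}$ lies in $E$.*

**Proof.** The set $\Omega_u$ is the intersection, over $z\in C^*$, of the closed sets $\{x\in\Omega:\langle F(x),z\rangle\le\langle F(u),z\rangle\}$. If $x^{k+1}\in\Omega_k$ for all $k$, then each $\Omega_k$ contains every $x^j$ with $j\ge k$, and hence every cluster point. $\square$

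The next result is not used in the convergence proofs.

**Proposition 3.1** *Let $d\in\mathcal D(S)$, $u\in S$ and $\lambda>0$, and let $z$ be as in A2. Then $\varphi=\langle F(\cdot),z\rangle+\lambda d(\cdot,u)$ attains its minimum over $\Omega_u$ at a point of $S$.*

**Proof.** On the closed set $\Omega_u$, the function $\varphi$ is lower semicontinuous, coercive and finite at $u$, so it has a minimizer $y$. For $t\in(0,1)$ the point $y_t=y+t(u-y)$ lies in $\Omega_u$, and therefore

$$0\le\varphi(y_t)-\varphi(y)\le t\langle F(u)-F(y),z\rangle+\lambda\,[d(y_t,u)-d(y,u)].$$

Thus the derivative of $d(\cdot,u)$ at $y$ in the direction $u-y$ is not $-\infty$. If a convex function is finite at $y$ and has no subgradient there, then its derivative at $y$ towards any relative interior point of its domain is $-\infty$ (Rockafellar, 1970, Theorem 23.3). Hence $d(\cdot,u)$ has a subgradient at $y$, and $(P_2)$ gives $y\in S$. $\square$

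## 4 The exact interior proximal method (EIPM)

Choose $x^0\in S$, unit vectors $e_k\in\operatorname{int}(C)$, and numbers $\beta_k>0$ with

$$\sum_{k=0}^\infty\frac1{\beta_k}=\infty.\tag{2}$$

Any bounded sequence $\{\beta_k\}$ of positive numbers satisfies (2). Given $x^k$, the method selects a point $x^{k+1}\in S\cap\Omega_k$ that is weakly efficient on $\Omega_k$ for

$$G_k=F+\beta_k\,d(\cdot,x^k)\,e_k.$$

Under A2 such a point exists: by Proposition 3.1, $\langle G_k(\cdot),z\rangle$ has a minimizer over $\Omega_k$ that lies in $S$, and any minimizer is weakly efficient.

**Assumption B** ($C$-completeness). Whenever $\{a_k\}\subset\Omega$, $a_0=x^0$ and $F(a_{k+1})\preceq F(a_k)$ for all $k$, some $a\in\Omega$ satisfies $F(a)\preceq F(a_k)$ for all $k$.

We use only its consequence $E\ne\emptyset$, obtained by taking $a_k=x^k$.

**Proposition 4.1** *Let $(d,H)\in\mathcal F(\Omega)$ and let $\{x^k\}$ be generated by EIPM. If $x\in\Omega$, $s\ge0$ and $F(x)+se_k\preceq F(x^{k+1})$, then*

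$$H(x,x^{k+1})+\frac s{\beta_k}\le H(x,x^k).\tag{3}$$

**Proof.** Put $y=x^{k+1}$ and $y_t=y+t(x-y)\in S$ for $t\in(0,1)$. By $C$-convexity,

$$F(y_t)\preceq F(y)-ts\,e_k\preceq F(x^k).$$

So $y_t\in\Omega_k$, and

$$G_k(y_t)\preceq G_k(y)+\Big(\beta_k\big[d(y_t,x^k)-d(y,x^k)\big]-ts\Big)e_k.$$

The coefficient of $e_k$ is nonnegative, since otherwise $G_k(y_t)\prec G_k(y)$, contrary to the choice of $y$. Divide it by $t\beta_k$, let $t\downarrow0$ and use (1):

$$\frac s{\beta_k}\le\langle\nabla_1d(y,x^k),x-y\rangle\le H(x,x^k)-H(x,y).\qquad\square$$

**Theorem 4.1** *Let $(d,H)\in\mathcal F^*(\Omega)$ and let $\{x^k\}$ be generated by EIPM. Suppose that $E\neq\emptyset$, as is the case under Assumption B. Then $\{x^k\}$ converges to a weakly efficient solution of VOP.*

**Proof.** *Step 1: boundedness.* For $x\in E$, inequality (3) with $s=0$ shows that $\{H(x,x^k)\}$ is nonincreasing, so it has a finite limit. Since $E\ne\emptyset$ and $H(x,\cdot)$ has bounded level sets, $\{x^k\}$ is bounded. Its cluster points lie in $E$ by Lemma 3.1.

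*Step 2: convergence.* Apply $(P_6)$ to a convergent subsequence $x^{k_j}\to x^*$. In case (a), the limit of $\{H(x^*,x^k)\}$ is $0$, so $x^k\to x^*$ by $(P_5)$. In case (b), no point other than $x^*$ can belong to $E$. Then $x^*$ is the only cluster point, and again $x^k\to x^*$.

*Step 3: weak efficiency.* Suppose that $F(x)\prec F(x^*)$ for some $x\in\Omega$. Then $C$ contains a closed ball of radius $s>0$ centered at $F(x^*)-F(x)$. Since $\|e_k\|=1$ and $x^*\in E$,

$$F(x)+se_k\preceq F(x^*)\preceq F(x^{k+1})\qquad\text{for all }k.$$

Summing (3) gives $s\sum_k1/\beta_k\le H(x,x^0)<\infty$, which contradicts (2). $\square$

**Remark 4.1** By Lemma 3.1, $E\neq\emptyset$ whenever $\{x^k\}$ has a cluster point. So this hypothesis is also necessary for convergence.

**Remark 4.2** The summation in Step 3 also gives a rate, which needs only $(d,H)\in\mathcal F(\Omega)$. For $x\in\Omega$ and $k\ge1$,

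$$\operatorname{dist}\big(F(x^k)-F(x),\ \mathbb R^m\setminus C\big)\le\frac{H(x,x^0)}{\sum_{j<k}1/\beta_j}.$$

Indeed, if the left side $s$ is positive, then $F(x)+se_j\preceq F(x^k)\preceq F(x^{j+1})$ for all $j<k$, and we can sum (3) over these $j$.

We now justify Remark 2.1. Bolte and Pauwels (2022) showed that Bregman iterations for a linear objective on a square can have several cluster points. Li and Wei (2026) gave an example with trigonometric terms for policy mirror descent. The following is an explicit instance of the same phenomenon, adapted to Definition 2.3.

**Example 4.1** *Theorem 4.1 is false if $(P_6)$(b) is required only for $x\in S\setminus\{y\}$.*

Let $\Omega=[-1,1]\times[0,1]$, with coordinates $(u,v)$. Write $\rho=\sqrt{1-u^2}$ and $\theta=\ln v$, and define

$$h(u,v)=-\sqrt v\,(25+\rho+u\sin\theta)-\sqrt{1-v},\qquad h(u,0)=-1.$$

This function is continuous on $\Omega$. On $S$,

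$$h_u=\sqrt v\Big(\frac u\rho-\sin\theta\Big),\qquad h_v=-\frac{25+\rho+u\sin\theta+2u\cos\theta}{2\sqrt v}+\frac1{2\sqrt{1-v}},$$

$$h_{uu}=\frac{\sqrt v}{\rho^3},\qquad h_{vv}\ge\frac{25+\rho+5u\sin\theta}{4v^{3/2}}\ge\frac5{v^{3/2}},\qquad|h_{uv}|=\frac{|u/\rho-\sin\theta-2\cos\theta|}{2\sqrt v}\le\frac2{\rho\sqrt v}.$$

Hence the Hessian is positive definite, and $\|\nabla h\|\to\infty$ at the boundary of $\Omega$.

Let $d(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ on $\Omega\times S$, and $d=+\infty$ elsewhere. Put $H(x,y)=d(x,y)$ for $x\in S$, and $H(x,y)=d(x,y)+1$ for $x\in\Omega\setminus S$. The right side of (1) exceeds the left side by $d(z,y)\ge0$, so $(d,H)\in\mathcal F(\Omega)$.

If $\Omega$ contains the closed ball of radius $r>0$ about $x$, the gradient inequality for $h$ on this ball gives

$$d(x,y)\ge r\|\nabla h(y)\|+h(x)-\max_\Omega h.$$

So for $x\in S$ we have $H(x,y)\to+\infty$ as $y$ approaches the boundary. Together with the continuity of $H$ on $S\times S$, this gives the weakened $(P_6)$. Together with strict convexity, it gives $(P_5)$ at points of $S$. At boundary points $(P_5)$ is vacuous, because $H\ge1$ there.

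Take $C=\mathbb R_+$, $F(u,v)=v$ and $e_k=1$, so that Assumptions A and B hold. Set

$$x^k=\Big(\frac{(-1)^{k+1}}{\sqrt2},\ v_k\Big),\qquad v_k=\exp\big(-\pi(k+\tfrac12)\big).$$

Then $\nabla h(x^k)=(0,-g_k)$, where

$$g_k=\frac{25+\sqrt2}{2\sqrt{v_k}}-\frac1{2\sqrt{1-v_k}},\qquad g_{k+1}-g_k>1.$$

With $\beta_k=1/(g_{k+1}-g_k)\in(0,1)$, the gradient of the convex function $G_k$ vanishes at $x^{k+1}\in S\cap\Omega_k$. Thus EIPM generates $\{x^k\}$, and this sequence does not converge.

## 5 The inexact interior proximal method (IIPM)

Let $(d_i,H_i)\in\mathcal F(\Omega)$ for $i=1,2$, and put $\tilde d=d_1+d_2$ and $\tilde H=H_1+H_2$. By addition, $(\tilde d,\tilde H)$ satisfies (1). Choose $x^0$, $e_k$ and $\beta_k$ as in Section 4, numbers $\varepsilon_k\ge0$, and unit vectors $z_k\in C^*$. Set

$$f_k=\langle F(\cdot),z_k\rangle+I_{\Omega_k},\qquad\lambda_k=\beta_k\langle e_k,z_k\rangle>0.$$

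Given $x^k$ and an operator $Q^k$ with $\partial f_k\subset Q^k\subset\partial_{\varepsilon_k}f_k$, the method selects $x^{k+1}\in S$ and $w^{k+1}\in\mathbb R^n$ such that

$$w^{k+1}\in Q^k(x^{k+1})+\lambda_k\nabla_1\tilde d(x^{k+1},x^k).\tag{4}$$

A proper function is finite wherever it has an $\varepsilon$-subgradient, so (4) forces $x^{k+1}\in\Omega_k$.

Villacorta and Oliveira also require $\langle F(\cdot),z_k\rangle$ to be bounded below on $\Omega$. This matters only for existence: the proof of Proposition 3.1 then gives a minimizer of $f_k+\lambda_k\tilde d(\cdot,x^k)$ in $S$, which satisfies (4) with $w^{k+1}=0$.

**Assumption C**

C1. The numbers $\delta_k=\max\{\|w^{k+1}\|,\varepsilon_k\}/\lambda_k$ are summable.

C2. For each $x\in\Omega$ there are $\alpha>0$ and $c\in\mathbb R$ such that $H_2(x,y)+c\ge\alpha\|x-y\|$ for all $y\in S$.

**Proposition 5.1** *Let $\{x^k\}$ be generated by IIPM. If $x\in\Omega$, $s\ge0$ and $F(x)+se_k\preceq F(x^{k+1})$, then*

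$$\tilde H(x,x^{k+1})+\frac s{\beta_k}\le\tilde H(x,x^k)+\delta_k\big(1+\|x-x^{k+1}\|\big).\tag{5}$$

**Proof.** Both $x$ and $y=x^{k+1}$ lie in $\Omega_k$. By (4) and the definition of $\partial_{\varepsilon_k}f_k$,

$$\big\langle w^{k+1}-\lambda_k\nabla_1\tilde d(y,x^k),\,x-y\big\rangle\le\langle F(x)-F(y),z_k\rangle+\varepsilon_k\le-s\langle e_k,z_k\rangle+\varepsilon_k.$$

Dividing by $\lambda_k$ and using the Cauchy–Schwarz inequality, we get

$$\frac s{\beta_k}\le\langle\nabla_1\tilde d(y,x^k),x-y\rangle+\delta_k\big(1+\|x-y\|\big).$$

Now apply (1). $\square$

**Theorem 5.1** *Let $(d_i,H_i)\in\mathcal F^*(\Omega)$ for $i=1,2$, and let $\{x^k\}$ be generated by IIPM. Suppose that Assumption C holds and that $E\neq\emptyset$, as is the case under Assumption B. Then $\{x^k\}$ converges to a weakly efficient solution of VOP.*

**Proof.** *Step 1: boundedness.* Fix $a\in E$, take $\alpha$ and $c$ from C2 at $a$, and put $r_k=\|a-x^k\|$. Choose $p$ with $\sum_{j\ge p}\delta_j\le\alpha/2$. Given $N\ge p$, let $r_k$ be the largest of $r_p,\dots,r_N$. Summing (5), with $x=a$ and $s=0$, from $p$ to $k-1$ gives

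$$\alpha r_k-c\le\tilde H(a,x^k)\le\tilde H(a,x^p)+\frac\alpha2(1+r_k).$$

This bounds $r_k$ independently of $N$. So $\{x^k\}$ is bounded, and its cluster points lie in $E$ by Lemma 3.1.

It follows that, for every $x\in\Omega$, the nonnegative quantity

$$V_k(x)=\tilde H(x,x^k)+\sum_{j\ge k}\delta_j\big(1+\|x-x^{j+1}\|\big)$$

is finite, and that $V_k(x)-\tilde H(x,x^k)\to0$. Inequality (5) now reads

$$V_{k+1}(x)+\frac s{\beta_k}\le V_k(x).\tag{6}$$

Taking $s=0$ shows that $\{\tilde H(x,x^k)\}$ has a finite limit for every $x\in E$.

*Step 2: convergence.* The function $\tilde H$ satisfies $(P_5)$, because $\tilde H\ge H_1$. It also satisfies $(P_6)$: if (a) holds for both summands, it holds for the sum, and if (b) holds for either summand, it holds for the sum. Step 2 of the proof of Theorem 4.1 therefore applies with $\tilde H$ in place of $H$, and gives $x^k\to x^*\in E$.

*Step 3: weak efficiency.* Suppose that $F(x)\prec F(x^*)$ for some $x\in\Omega$. As before, there is $s>0$ with $F(x)+se_k\preceq F(x^{k+1})$ for all $k$. Summing (6) gives $s\sum_k1/\beta_k\le V_0(x)<\infty$, which contradicts (2). $\square$

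**Remark 5.1** The sequence of Example 4.1 is also generated by IIPM, with $(d_i,H_i)=(d/2,H/2)$, $z_k=1$, $\varepsilon_k=0$ and $w^{k+1}=0$. Assumption C2 holds there because $\Omega$ is bounded. So the reading of $(P_6)$ in Remark 2.1 is needed for Theorem 5.1 as well.
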